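# Competitive Control with Delayed Imperfect Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the competitive ratio bound of Yu, Shi, Chung, Yue and Wierman for online linear quadratic control with *delayed* feedback and *inexact* predictions. We obtain the same ratio for every delay, prediction window and terminal cost. The proof rests on one identity that writes the cost of any input sequence as a sum of squares. Applied to the true disturbances, it gives the ratio. Applied again with the last disturbance altered, it handles the terminal cost.

## I. INTRODUCTION

A controller that sees its state late and relies on faulty forecasts usually pays more than one that knows the future. Yu, Shi, Chung, Yue and Wierman [1] bounded this price for the Linear Quadratic Regulator (LQR) with dynamics $x_{t+1}=Ax_t+Bu_t+w_t$ and adversarial disturbances $w_t$. Their main theorem says that a myopic predictive policy costs at most an explicit multiple of the offline optimum, plus a term that does not grow with the horizon.

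Their proof has four stages:

1. A long backward induction computes the cost-to-go of the policy, while tracking the errors caused by the terminal cost.
2. A change of variables rearranges the offline cost so that it can be bounded below.
3. Gershgorin's theorem bounds a matrix whose size is the horizon.
4. The optimal policies for two terminal costs are compared. This needs a horizon-independent bound on their final states, which [1] uses without proof.

### A. Contributions

We prove the whole theorem (Theorem 1) from three short lemmas. The only control-theoretic fact used is that the algebraic Riccati equation has a stabilizing solution.

Stages 1 and 2 are replaced by *shifting the state*. After the shift, one completion of squares telescopes. It displays both the offline optimum and the excess cost of any input as sums of nonnegative terms (Lemma 2).

Stage 3 becomes the triangle inequality, and the second case of the theorem becomes an instance of the first (Lemma 3).

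Stage 4 is replaced by *altering the last disturbance* so that the final state is zero. The terminal cost then plays no role, and Lemma 2 applies again (Lemma 4). We never compute or estimate the optimal policy for a general terminal cost.

The identity also gives the exact ratio of the policy under exact predictions, and shows when the bound is finite. These two additions are not needed for the theorem.

### B. Related work

The theorem and the policy are due to [1], which builds on [2]. The sequences $\psi_t$ and $\eta_t$, the formula (10) for the offline cost, and the plan of comparing $\eta$ with $\psi$ also come from [1]. We derive everything we use. Later competitive bounds treat untrusted predictions with the Riccati terminal cost [3] and time-varying systems with exact predictions [4]. We know of no second proof of the full theorem.

Parts of Lemma 2 have other derivations. Goel and Hassibi [5] find the offline optimal policy by dynamic programming. Foster and Simchowitz [6] and Zhang, Li and Li [7] express the excess cost through the performance difference lemma. Sabag, Lale and Hassibi [8] use an operator identity and factor the offline cost with further Riccati equations.

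The closest argument is that of Liu and Seiler [9, Theorem 1], who complete squares and telescope on an infinite horizon. Their expression for the offline cost has terms of both signs, so substituting it into [1] shortens stage 1 but leaves stages 2–4. The shift of the state is what removes stage 2.

Stage 4 can be approached through stability of the finite-horizon optimal closed loop, as in [7, Proposition 2], or through sensitivity analysis of the optimality system, as in [10]. Our argument needs neither, and we have not seen it elsewhere.

## II. MODEL

The model is that of [1]. Fix an initial state $x_0\in\mathbb R^n$. For $0\le t<T$, let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\mathbb R^m,\quad \|w_t\|\le r.$$
Here $\|\cdot\|$ is the Euclidean or spectral norm, and we write $\|x\|_M^2=x^\top Mx$. The cost with terminal matrix $X$ is
$$J_X(u,w)=\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T\|_X^2.\tag{1}$$
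The true terminal matrix is $Q_f$. We assume that $Q,Q_f\succeq0$, that $R\succ0$, and that $(A,B)$ and $(A^\top,Q)$ are stabilizable.

Under these assumptions, the Riccati equation
$$P=Q+A^\top PA-K^\top GK,\qquad G=R+B^\top PB,\quad K=G^{-1}B^\top PA,\tag{2}$$
has a unique solution $P\succeq0$, and $F=A-BK$ has spectral radius less than one [11, Appendix E]. In particular, $\Gamma=\sum_{i\ge0}\|F^i\|$ is finite.

The bound of [1] is written in terms of $P^{-1}$, so $P\succ0$ throughout. Put
$$H=BG^{-1}B^\top,\qquad S=P^{-1}-FP^{-1}F^\top-H,\qquad\lambda=\lambda_{\min}(S).\tag{3}$$

For a sequence $a$, let $\|a\|_{\ell^p}$ be the $\ell^p$ norm of $(\|a_0\|,\dots,\|a_{T-1}\|)$. Let $\sigma=\|x_0\|+r$. The letter $C$ denotes constants that depend only on $A,B,Q,R$.

### A. Delayed Imperfect Information

Let $d\ge0$ be the delay. At time $t$, the controller knows its past inputs and the states up to time $\max(t-d,0)$. It also holds predictions $\hat w_{s|t}$ for $s\ge t-d$. Their errors $e_{s|t}=w_s-\hat w_{s|t}$ satisfy
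$$\|e_{t-d+i|t}\|\le\epsilon_i\|w_{t-d+i}\|,\qquad i\ge0.\tag{4}$$
For $s<0$ or $s\ge T$, we set $w_s=\hat w_{s|t}=0$.

### B. Competitive Ratio

Fix a run of the policy, with inputs $u$ and disturbances $w$. Define
$$\mathrm{Alg}(X)=J_X(u,w),\qquad \mathrm{Opt}(X)=\min_{u'}J_X(u',w).$$
The policy is $\gamma$-competitive if $\mathrm{Alg}(Q_f)\le\gamma\,\mathrm{Opt}(Q_f)+\kappa$ on every run, with $\kappa$ independent of $T$. We argue about one run at a time, so the disturbances and predictions may be chosen adaptively.

## III. A MYOPIC PREDICTIVE POLICY

The policy of [1] uses the first $k\ge0$ predictions. Starting from the last observed state, it forms the estimates
$$\hat x_{s+1|t}=A\hat x_{s|t}+Bu_s+\hat w_{s|t}.$$
If $k\ge d$, it plays
$$u_t=-K\hat x_{t|t}-G^{-1}B^\top\sum_{i=0}^{k-d-1}(F^\top)^iP\hat w_{t+i|t}.\tag{5}$$
If $k<d$, it plays
$$u_t=-K\Big(A^j\hat x_{t-j|t}+\sum_{i=0}^{j-1}A^iBu_{t-1-i}\Big),\qquad j=\min(d-k,t).\tag{6}$$
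The minimum only keeps the time indices nonnegative during the first steps. The bracket in (6) is the estimate $\hat x_{t|t}$ obtained when all predictions after the first $k$ are replaced by zero.

## IV. PERFORMANCE BOUNDS

**Theorem 1** (Main result of [1]). *Suppose $\lambda\neq0$. Let $c=\|P\|\|P^{-1}\|(1+\|F\|)$ and*
$$\alpha=\begin{cases}\displaystyle c\sum_{i=0}^{d-1}\epsilon_i\|A^{d-i}\|+c\sum_{i=d}^{k-1}\epsilon_i\|F^{i-d}\|+\|F^{k-d}\|,&k\ge d,\\[3mm]\displaystyle c\sum_{i=0}^{k-1}\epsilon_i\|A^{d-i}\|+c\sum_{i=k}^{d-1}\|A^{d-i}\|+1,&k\le d.\end{cases}\tag{7}$$
*Then the myopic policy satisfies*
$$\mathrm{Alg}(Q_f)\le\gamma\,\mathrm{Opt}(Q_f)+\kappa,\qquad\gamma=1+\frac{\|H\|\,\alpha^2}{\lambda},$$
*where $\kappa=C(1+\|Q_f\|)(1+\alpha)^2\sigma^2$ is independent of $T$. If $Q_f=P$, the inequality holds with $\kappa=0$.*

The condition $\lambda\ne0$ is implicit in [1], whose bound divides by $\lambda$. The additive term appears there as $O(1)$ with respect to $T$. Its dependence on $x_0$ and $\alpha$ is not listed in [1], but it cannot be avoided (Example 7).

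### A. Proof of Theorem 1

We state three lemmas and deduce the theorem. The lemmas are proved in full in the appendix. Define
$$\psi_t=Pw_t+F^\top\psi_{t+1}\quad(0\le t<T),\qquad\psi_t=0\quad(t\ge T),\tag{8}$$
and the shifted state $z_t=x_t+P^{-1}F^\top\psi_t$.

**Lemma 2** (Sum of squares). *We have $S\succeq0$. For arbitrary sequences $u$ and $w$,*
$$J_P(u,w)=\|z_0\|_P^2+\sum_{t=0}^{T-1}\|\psi_t\|_S^2+\sum_{t=0}^{T-1}\|u_t+Kx_t+G^{-1}B^\top\psi_t\|_G^2.\tag{9}$$

Hence $\lambda>0$ in Theorem 1. Only the last sum in (9) depends on $u$, and an offline controller can make its terms vanish one after another. Therefore
$$\mathrm{Opt}(P)=\|z_0\|_P^2+\sum_{t=0}^{T-1}\|\psi_t\|_S^2\ \ge\ \lambda\|\psi\|_{\ell^2}^2.\tag{10}$$
The next lemma bounds the last sum for the myopic policy.

**Lemma 3** (Policy error). *There is a sequence $\eta$ such that the myopic policy satisfies*
$$u_t+Kx_t+G^{-1}B^\top\psi_t=G^{-1}B^\top\eta_t,\tag{11}$$
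*and $\|\eta\|_{\ell^p}\le\alpha\|\psi\|_{\ell^p}$ for $p=2$ and $p=\infty$.*

By (9)–(11),
$$\mathrm{Alg}(P)-\mathrm{Opt}(P)=\sum_{t=0}^{T-1}\|\eta_t\|_H^2\le\|H\|\alpha^2\|\psi\|_{\ell^2}^2\le(\gamma-1)\,\mathrm{Opt}(P).$$
This proves the theorem for $Q_f=P$. The last lemma changes the terminal matrix.

**Lemma 4** (Terminal cost). *If $\lambda>0$, then*

*(a) $\mathrm{Alg}(Q_f)\le\mathrm{Alg}(P)+C\|Q_f\|(1+\alpha)^2\sigma^2$;*

*(b) $\mathrm{Opt}(P)\le\mathrm{Opt}(Q_f)+C\sigma^2$.*

Combining (a), the inequality $\mathrm{Alg}(P)\le\gamma\,\mathrm{Opt}(P)$, and (b) gives
$$\mathrm{Alg}(Q_f)\le\gamma\,\mathrm{Opt}(Q_f)+C\gamma\sigma^2+C\|Q_f\|(1+\alpha)^2\sigma^2.$$
Since $\gamma\le C(1+\alpha)^2$, Theorem 1 follows. ∎

### B. Exact Predictions Without Delay

Because (9) is an equality, it determines the worst case of the policy when there is no delay and no prediction error.

**Proposition 5.** *Let $\lambda>0$, $d=0$, $\epsilon_i=0$ for $i<k$, $Q_f=P$, $x_0=0$, $r>0$ and $T>\max(k,1)$. Then*
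$$\max_{w\ne0}\frac{\mathrm{Alg}(P)}{\mathrm{Opt}(P)}=1+\lambda_{\max}\big(S^{-1}F^kH(F^\top)^k\big).$$

For $n=1$ the right side equals $\gamma$. So in this setting every scalar system attains the constant in Theorem 1.

### C. When the Bound Is Finite

The condition on $\lambda$ has a simple meaning.

**Proposition 6.** *We have $\lambda>0$ if and only if $Q\succ0$.*

Since $P\succeq Q$, it follows that the bound of [1] is defined and finite exactly when $Q\succ0$.

## V. EXAMPLES

Two examples show that the remarks after Theorem 1 reflect the problem itself and are not losses in the proof.

**Example 7** (The additive term). Take $A=B=Q=R=1$, so that $0<K<1$ and $F=1-K$. Let $T=k=1$, $d=0$, $w_0=r>0$ and $\hat w_{0|0}=(1-\epsilon_0)r$. The policy reaches $x_1=F(x_0+r)+K\epsilon_0r$, while an offline controller can steer to zero. Thus
$$\mathrm{Alg}(Q_f)\ge Q_f\big(F(x_0+r)+K\epsilon_0r\big)^2,\qquad\mathrm{Opt}(Q_f)\le x_0^2+(x_0+r)^2.$$
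The ratio $\gamma$ is quadratic in $\epsilon_0$ and involves neither $x_0$ nor $Q_f$. Fix a large $Q_f$. Then $\mathrm{Alg}(Q_f)-\gamma\,\mathrm{Opt}(Q_f)$ grows like $x_0^2$ when $\epsilon_0=0$, and like $\epsilon_0^2$ when $x_0=0$.

**Example 8** (The case $\lambda=0$). Take
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=1,\quad Q_f=P.$$
This system is controllable and observable, so $P\succ0$. Let $v=(0,1)^\top$. Then $Kv\ne0$, since the stable matrix $F$ has trace $2-Kv$.

Let $x_0=0$ and $T\ge2$. Choose $w$ so that the zero input gives $x_1=\dots=x_{T-1}=v$ and $x_T=0$. These disturbances have norm at most $\sqrt2$, and the zero input has cost zero. So $\mathrm{Opt}(P)=0$, and (9) forces $G^{-1}B^\top\psi_t=-Kv$ for $1\le t<T$.

The policy with $d=k=0$ plays $u_t=-Kx_t$. By (9), it pays at least $(T-1)\|Kv\|_G^2$. It therefore has no finite competitive ratio.

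## VI. CONCLUDING REMARKS

The bound of [1] follows from one sum-of-squares identity, used twice, and the triangle inequality. Delay and prediction errors enter only through Lemma 3. The proof therefore covers any other policy that satisfies the conclusion of that lemma for some $\alpha$. We do not address whether the dependence on the $\epsilon_i$ is tight, a question raised in [1].

## APPENDIX

### A. Proof of Lemma 2

By (2), for all $x$ and $u$,
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_G^2.$$
Take any $\phi\in\mathbb R^n$ and add $2\phi^\top(Ax+Bu)+\phi^\top P^{-1}\phi$ to both sides. On the right, use $Ax+Bu=Fx+B(u+Kx)$ and $P^{-1}=FP^{-1}F^\top+H+S$. The result is
$$\begin{aligned}&\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu+P^{-1}\phi\|_P^2\\&\qquad=\|x+P^{-1}F^\top\phi\|_P^2+\|u+Kx+G^{-1}B^\top\phi\|_G^2+\phi^\top S\phi.\end{aligned}\tag{12}$$
Choosing $x$, and then $u$, so that the two squares on the right vanish shows that $S\succeq0$.

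Now put $(x,u,\phi)=(x_t,u_t,\psi_t)$. The first square on the right is $\|z_t\|_P^2$. The last square on the left is $\|z_{t+1}\|_P^2$, because $P^{-1}\psi_t=w_t+P^{-1}F^\top\psi_{t+1}$. Summing over $t$ and using $z_T=x_T$ gives (9). ∎

### B. Proof of Lemma 3

If $k<d$, replace $\hat w_{t-d+i|t}$ by zero for $k\le i<d$. The new predictions satisfy (4) with $\epsilon_i=1$. For these data, (6) is the policy (5) with $d$ predictions, and the first line of (7) becomes the second. So we may assume $k\ge d$.

Unrolling the recursions for $x_s-\hat x_{s|t}$ and for $\psi_t$ gives
$$x_t-\hat x_{t|t}=\sum_{i=0}^{d-1}A^{d-1-i}e_{t-d+i|t},\qquad\psi_t=\sum_{i=0}^{k-d-1}(F^\top)^iPw_{t+i}+(F^\top)^{k-d}\psi_{t+k-d}.$$
Since $K=G^{-1}B^\top PA$, the policy (5) satisfies (11) with
$$\eta_t=\sum_{i=0}^{d-1}PA^{d-i}e_{t-d+i|t}+\sum_{i=d}^{k-1}(F^\top)^{i-d}Pe_{t-d+i|t}+(F^\top)^{k-d}\psi_{t+k-d}.\tag{13}$$
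Shifting $w$ in time does not increase its $\ell^p$ norm, and neither does advancing $\psi$, since only zeros are shifted in. By (4) and $w_t=P^{-1}(\psi_t-F^\top\psi_{t+1})$, we get for each $i$
$$\|P\|\,\big\|(e_{t-d+i|t})_t\big\|_{\ell^p}\le\epsilon_i\|P\|\|w\|_{\ell^p}\le c\,\epsilon_i\|\psi\|_{\ell^p}.$$
The triangle inequality in $\ell^p$, applied to (13), now gives $\|\eta\|_{\ell^p}\le\alpha\|\psi\|_{\ell^p}$. ∎

### C. Proof of Lemma 4

By (8), $\|\psi\|_{\ell^\infty}\le\Gamma\|P\|r\le C\sigma$, and hence $\|z_0\|\le C\sigma$.

(a) By (11), the states of the policy obey $x_{t+1}=Fx_t+w_t+H(\eta_t-\psi_t)$. Lemma 3 with $p=\infty$ gives
$$\|x_T\|\le\Gamma\big(\|x_0\|+r+\|H\|(1+\alpha)\|\psi\|_{\ell^\infty}\big)\le C(1+\alpha)\sigma.$$
The claim follows because $\mathrm{Alg}(Q_f)-\mathrm{Alg}(P)\le\|Q_f\|\|x_T\|^2$.

(b) Let $u$ be any input sequence, with final state $x_T$. Form $w'$ from $w$ by subtracting $x_T$ from $w_{T-1}$. This moves the final state to zero and leaves the earlier states unchanged, so
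$$J_{Q_f}(u,w)\ge J_P(u,w').$$
Put $y=Px_T$ and $\delta_t=(F^\top)^{T-1-t}y$. Passing from $w$ to $w'$ replaces $\psi_t$ by $\psi_t-\delta_t$. Lemma 2 needs no bound on the disturbances, so it applies to $w'$ and gives
$$\begin{aligned}J_P(u,w')&\ge\|z_0-P^{-1}F^\top\delta_0\|_P^2+\sum_{t=0}^{T-1}\|\psi_t-\delta_t\|_S^2\\&\ge\mathrm{Opt}(P)-2b\|y\|+\lambda\|y\|^2\\&\ge\mathrm{Opt}(P)-b^2/\lambda,\end{aligned}$$
where $b=\Gamma(\|z_0\|+\|S\|\|\psi\|_{\ell^\infty})\le C\sigma$.

For the second line, expand the squares and use (10). The cross terms satisfy $|z_0^\top F^\top\delta_0+\sum_t\psi_t^\top S\delta_t|\le b\|y\|$. The terms quadratic in $y$ are nonnegative, and we keep only $\|\delta_{T-1}\|_S^2\ge\lambda\|y\|^2$.

Since $b$ does not depend on $u$, minimizing over $u$ proves (b). ∎

### D. Proof of Proposition 5

Let $M=F^kH(F^\top)^k$ and $\mu=\lambda_{\max}(S^{-1}M)=\max_{\phi\ne0}\|\phi\|_M^2/\|\phi\|_S^2$. Here (13) reads $\eta_t=(F^\top)^k\psi_{t+k}$. By (9) and (10),
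$$\mathrm{Alg}(P)-\mathrm{Opt}(P)=\sum_{t=k}^{T-1}\|\psi_t\|_M^2\le\mu\,\mathrm{Opt}(P).$$
Equality holds when $\psi_{T-1}$ is a maximizing $\phi$ and all other $\psi_t$ are zero, since then $z_0=0$. The disturbances $w_t=P^{-1}(\psi_t-F^\top\psi_{t+1})$ produce this sequence. Scaling $\phi$ makes $\|w_t\|\le r$. ∎

### E. Proof of Proposition 6

Suppose $Q\succ0$ and $\phi^\top S\phi=0$. Choose $x$ and $u$ so that the right side of (12) is zero. The left side then forces $x=0$ and $u=0$, and hence $\phi=0$.

Conversely, suppose $S\succ0$ and $Qx=0$. With $u=0$ and $\phi=-PAx$, the left side of (12) is zero. The right side forces $\phi=0$, and hence $x=0$. ∎
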